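\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Good}{\mathcal{A}}
\newcommand{\Bad}{\mathcal{H}}
\newcommand{\Row}{\mathcal{F}}
\newcommand{\SigX}{\widehat{\Sigma}_X}
\newcommand{\betaw}{\hat{\beta}_w}
\newcommand{\betabic}{\hat{\beta}_{\textsc{bic}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A finite-sample oracle inequality for weighted envelope estimation\\
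with many responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficiency of envelope estimation is measured by an asymptotic variance
that treats the envelope dimension as known and the parameters as fixed. We show
that this variance also gives a finite-sample risk bound when the dimension is
unknown. Errors are normal, loss is invariant quadratic loss, the number of
responses is large relative to the number of predictors, and the sample size is
at least a large multiple of the number of responses. We construct a closed-form
weighted estimator whose risk is at most the asymptotic risk of the oracle
envelope estimator, times a factor close to one, plus a remainder. For a fixed
number of predictors, the remainder is linear in the envelope dimension and
polylogarithmic in the number of responses. The bound holds at every parameter
value, with no condition on eigenvalue gaps, conditioning or signal strength,
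and the same estimator dominates least squares. The proof represents the passage
from population to sample eigenvalues as a sweeping of Newtonian charges in four
dimensions.
\end{abstract}

\noindent\emph{Keywords}: Balayage; Envelope Models; Model Selection; Oracle
Inequality; Sample Eigenvectors.

\section{Introduction}

Consider $n$ independent observations from the multivariate linear regression
model
\begin{equation}\label{model}
Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),
\end{equation}
with $Y\in\R^r$, $\beta\in\R^{r\times p}$ and $\Sigma>0$. The $n\times p$ design
matrix $\X$ is fixed, centered and of full column rank, and
$\SigX=n^{-1}\X^T\X$. \citet{cook} showed that when the columns of $\beta$ lie
in a reducing subspace of $\Sigma$ of small dimension $u$, the envelope
estimator can have far smaller asymptotic variance than the least squares
estimator $\hat\beta$. Their calculation takes $u$ as given. \citet{eckcook}
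drew attention to the variability that comes from choosing $u$, and averaged the
envelope estimators of all dimensions with weights built from the Bayesian
information criterion, \textsc{bic}. Their theory, like that of
\citet{zhangmai} and \citet{eck}, fixes the parameters and lets $n$ grow, so
that the correct dimension eventually takes all the weight. It leaves open how
much of the gain survives when signals are weak, eigenvalues are close, or the
dimension is otherwise in doubt.

This article answers that question for regressions with many responses. Under
invariant quadratic loss, least squares has risk $pr$, and the variance formula
of \citet{cook} assigns the oracle envelope estimator an asymptotic risk
$V\le pr$. Given a small $\delta>0$, we construct a weighted estimator that does
not use $u$ and has risk at most
\[
\{1+O(\delta)\}V+O(\delta^{-7})\{1+u\min(p,u)(p+\log r)\log r\}
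\]
at every $(\beta,\Sigma)$. The conditions are that $r$ exceed a constant
multiple of $\delta^{-2}(p+\log r)$ and that $n$ exceed a constant multiple of
$\delta^{-9}r$. The risk is also below $pr$ everywhere. The leading constant one
cannot be reduced, and for $p=1$ a remainder of order $u\log(r/u)$ is
unavoidable. The \textsc{bic} weighted estimator satisfies no bound of this
form.

The closest finite-sample risk calculation for response envelopes is that of
\citet{kwon}, which treats the envelope itself as known. \citet{niece} estimate
envelopes by ranking sample principal components, and their analysis uses gaps
between eigenvalues. \citet{hansen} obtains local asymptotic risk improvements
by shrinking towards one smooth submodel. Our estimator applies the matrix
shrinkage of \citet{efronmorris} to blocks of sample principal components.
Blockwise shrinkage with an inflated threshold comes from \citet{cai} and
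\citet{cavalier}, and \citet{matsuda} studies blockwise Efron--Morris shrinkage
in a fixed basis.

The difficulty here is that the basis is random and may be far from the
population basis. \citet{ledoit} give limiting overlaps between the two bases,
and \citet{knowles} give local laws under regularity conditions on the spectrum.
What we need is an inequality between the sample quantities and the classical
variance formula that holds for every spectrum. This inequality, and the
potential theory behind it, appear to be new.

\section{The Envelope Model}

A subspace $\Sub\subseteq\R^r$ reduces $\Sigma$ if $\Sigma\Sub\subseteq\Sub$.
The envelope $\Env$ is the smallest reducing subspace that contains the columns
of $\beta$, and $u=\dim(\Env)$. Every $(\beta,\Sigma)$ has an envelope, possibly
with $u=0$ or $u=r$. Write $P_{\Sub}$ for the orthogonal projection onto $\Sub$
and $Q_{\Sub}=I-P_{\Sub}$. The symbol $\|\cdot\|$ denotes the Euclidean or
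Frobenius norm, and $\|\cdot\|_{\op}$ the spectral norm. The risk of an
estimator $\tilde\beta$ is
\[
R(\tilde\beta)=nE\|\Sigma^{-1/2}(\tilde\beta-\beta)\SigX^{1/2}\|^2 ,
\]
so that $R(\hat\beta)=pr$.

Let $\Sub$ be a reducing subspace of dimension $k$, and let $(\Gamma,\Gamma_o)$
be an orthogonal matrix such that $\Gamma$ spans $\Sub$. Put
$\eta=\Gamma^T\beta$, $\Omega=\Gamma^T\Sigma\Gamma$ and
$\Omega_o=\Gamma_o^T\Sigma\Gamma_o$. When $\Sub=\Env$ and $\SigX\to\Sigma_X>0$,
the asymptotic variance of $\surd n\,\mathrm{vec}(\hat\beta_u)$ given by
\citet{cook} for the maximum likelihood estimator $\hat\beta_u$ at the true
dimension is
\[
\Sigma_X^{-1}\otimes\Gamma\Omega\Gamma^T+(\eta^T\otimes\Gamma_o)
\big(\eta\Sigma_X\eta^T\otimes\Omega_o^{-1}+\Omega\otimes\Omega_o^{-1}
+\Omega^{-1}\otimes\Omega_o-2I\big)^{\dagger}(\eta\otimes\Gamma_o^T),
\]
where $\dagger$ denotes the Moore--Penrose inverse. Replace $\Sigma_X$ by
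$\SigX$, multiply by $\SigX\otimes\Sigma^{-1}$ and take the trace. If
$\lambda_{k+1},\dots,\lambda_r$ are the eigenvalues of $\Omega_o$, the result is
\begin{equation}\label{V}
V(\Sub)=pk+\sum_{j=k+1}^r\tr\Big[\SigX\eta^T\big\{\eta\SigX\eta^T
+(\Omega-\lambda_jI)^2\Omega^{-1}\big\}^{\dagger}\eta\Big].
\end{equation}
The term $pk$ is the cost of estimating $\eta$, and the sum is the cost of
estimating the subspace. We use \eqref{V} as a definition for every reducing
subspace. If $\Sub$ does not contain $\Env$, it also carries the squared bias
\[
\Delta(\Sub)=n\|\Sigma^{-1/2}Q_{\Sub}\beta\SigX^{1/2}\|^2 .
\]

\section{Spectrally Weighted Estimators}

Fix $\delta>0$ and a sufficiently large absolute integer constant $C_0$. Put
\[
L=\lceil C_0\delta^{-2}(p+\log r)\rceil,\qquad m=n-p-1-C_0r,
\]
and suppose that $r\ge L$ and $m\ge r$. Let $\Y$ be the $n\times r$ response
matrix. Choose a nonrandom $n\times(n-p-1)$ matrix $O$ whose columns are
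orthonormal and orthogonal to $1_n$ and to the columns of $\X$. The rows of
$O^T\Y$ are independent $N(0,\Sigma)$ vectors, independent of $\hat\beta$. Let
$S$ be the average of the outer products of the first $m$ rows, and $S_0$ the
corresponding average over the other $C_0r$ rows.

Write $S=G\Lambda G^T$, where $\Lambda=\diag(l_1,\dots,l_r)$,
$l_1>\dots>l_r$, and $G=(g_1,\dots,g_r)$ is orthogonal. The standardized
coefficients in this basis are
\[
A=\Lambda^{-1/2}G^T\hat\beta(\X^T\X)^{1/2}.
\]
Divide $\{1,\dots,r\}$ into fixed blocks $J$ of consecutive integers with
$L\le|J|<2L$. Let $A_J$ contain the rows of $A$ indexed by $J$, and put
$\tau_J=(1+\delta)|J|$. Define $F(A)$ by replacing each singular value $\sigma$
of each $A_J$ with $\min(\sigma,\tau_J/\sigma)$. The estimator is
\begin{equation}\label{est}
\betaw=G\Lambda^{1/2}\{A-\kappa F(A)\}(\X^T\X)^{-1/2},\qquad
\kappa=\min\{1,\,1.2\,\lambda_{\min}(S^{-1}S_0)\}.
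\end{equation}
The factor $\kappa$ reduces the shrinkage on samples for which $S$ badly
overestimates $\Sigma$ in some direction. Computing \eqref{est} requires only
eigenvalue and singular value decompositions.

To display the weights, note that \eqref{est} multiplies each singular component
of each block by a factor in $[0,1]$. List these factors as
$a_1\ge\dots\ge a_{j_*}$, and put $a_0=1$ and $a_{j_*+1}=0$. Let
$\tilde\beta_j$ be the estimator that keeps the first $j$ components unchanged
and discards the rest. It is the projection of $\hat\beta$, in the $S^{-1}$
inner product, onto a $j$-dimensional subspace that plays the part of a fitted
envelope. Then
\[
\betaw=\sum_{j=0}^{j_*}w_j\tilde\beta_j,\qquad w_j=a_j-a_{j+1}\ge0,\qquad
\sum_{j=0}^{j_*}w_j=1 .
\]

\section{Risk of $\betaw$}

The main result compares $\betaw$ with every reducing subspace at once. Proofs
are in the Supplement.

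\begin{thm}\label{main}
There are absolute constants $\delta_0>0$, $C_0$ and $C$ with the following
property. Assume model \eqref{model}, and let $0<\delta\le\delta_0$ and
$r\ge L$.

(a) If $n\ge(C_0+3)r$, then $R(\betaw)<pr$ for all $(\beta,\Sigma)$.

(b) If $n\ge C\delta^{-9}r$, then for all $(\beta,\Sigma)$ and every subspace
$\Sub$ that reduces $\Sigma$,
\begin{equation}\label{oracle}
R(\betaw)\le(1+C\delta)\{\Delta(\Sub)+V(\Sub)\}
+C\delta^{-7}\{1+kd\,(p+\log r)\log r\},
\end{equation}
where $k=\dim(\Sub)$ and $d=\rank(P_{\Sub}\beta)\le\min(p,k)$.
\end{thm}

The choice $\Sub=\Env$ has no bias and compares $\betaw$ with the asymptotic
risk of the oracle envelope estimator. A smaller $\Sub$ can give a better bound
when some material directions are weak, which is when dimension selection is
most volatile. The remainder involves neither $n$ nor the magnitudes of $\beta$
and $\Sigma$. Substituting a slowly vanishing $\delta$ in \eqref{oracle} gives a
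simpler statement.

\begin{cor}\label{cor}
Assume model \eqref{model}, with $p$ fixed, $r\to\infty$ and $r/n\to0$. Take
$\delta=\max\{(r/n)^{1/10},(\log r)^{-1/7}\}$. Then, uniformly over all
$(\beta,\Sigma)$,
\[
R(\betaw)\le\{1+o(1)\}V(\Env)+O\{(1+u)(\log r)^3\}.
\]
\end{cor}

Here is an informal account of why \eqref{V} appears. Take $p=1$ and $\SigX=1$,
and let $\Omega=\diag(\lambda_1,\dots,\lambda_u)$. If the eigenvalues are well
separated, the coefficient in $A$ that belongs to an immaterial eigenvalue $x$
has signal-to-noise ratio close to
$K(x)=\sum_a\lambda_a\eta_a^2/|x-\lambda_a|^2$. The best linear shrinkage of
that coefficient has risk $K/(1+K)$, which is a term of the sum in \eqref{V}.

Without separation the sample eigenvalues move, the eigenvectors mix, and $x$
must be replaced by a complex number $\zeta=x+iv$. Regard $v$ as the distance
from an axis in $\R^4$. Then $|\zeta-\lambda_a|^{-2}$ is the Newtonian kernel,
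so $K/(1+K)$ is superharmonic. The distribution of $\zeta$ is approximately what
results from sweeping charges at the population eigenvalues onto a level surface
of their own potential. Sweeping cannot increase the integral of a superharmonic
function. Hence \eqref{V} remains an approximate upper bound even where the
expansion that produced it fails.

The leading constant in \eqref{oracle} is the best possible. If $p=1$ and
$\Sigma=I$, every $\beta\ne0$ has $u=1$ and $V(\Env)=r$, and no estimator has
maximum risk below $r$. The next result shows that some remainder is needed, and
that \textsc{bic} weights behave differently. Let $\hat\beta_j$ be the maximum
likelihood envelope estimator of dimension $j$, let $b_j$ be its \textsc{bic}
value, and let $\betabic$ be the average of $\hat\beta_1,\dots,\hat\beta_r$ with
weights proportional to $\exp(-b_j)$, as in \citet{eckcook}.

\begin{prop}\label{lower}
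Assume model \eqref{model} with $\SigX=I$.

(a) Let $p=1$, $1\le k\le r/16$ and $n\ge r\log r$. For every estimator there is
a $(\beta,\Sigma)$ with $u=k$ and $V(\Env)\le3k$ at which its risk is at least
$(k/16)\log\lfloor r/k\rfloor$.

(b) Fix $p\ge1$ and $r\ge2$. There is a sequence of parameters with $u=2$ along
which $V(\Env)\to2p$ and $\liminf_{n\to\infty}R(\betabic)/\log n\ge p/4$.
\end{prop}

Part (a) is the usual cost of locating a sparse signal. Part (b) is an instance
of the conflict between consistent selection and bounded risk described by
\citet{yang} and \citet{leeb}.

\section{Examples}

Both examples use the limit and the choice of $\delta$ in Corollary~\ref{cor}.

\textit{Example 1:} \citet{eckcook} simulate from a model with
$\Sigma=(1-\rho)I+\rho1_r1_r^T$ and $\beta=1_rc^T$. Fix $\rho\in(0,1)$ and
$c\ne0$, and take $\SigX=I$. Here $u=1$, all the immaterial eigenvalues
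coincide, and
\[
V(\Env)=p+\frac{(r-1)\|c\|^2}{\|c\|^2+r\rho^2/(1-\rho+r\rho)} .
\]
The ratio $R(\hat\beta)/R(\betaw)$ therefore has lower limit at least
$p(1+\rho/\|c\|^2)$. This is the full gain predicted by the formula that assumes
$u$ known.

\textit{Example 2:} Let $p=1$ and $\SigX=1$. For a unit vector $\Gamma$, put
$\Sigma=I+2(r/n)^{1/2}\Gamma\Gamma^T$ and $\beta=(r/n)^{1/2}\Gamma$. The signal
and the eigenvalue gap are both at the noise level. Least squares and the zero
estimator each have risk $r$. The leading sample eigenvector is inconsistent,
since its squared cosine with $\Gamma$ tends to $3/4$ \citep{donoho}.
Nevertheless $V(\Env)/r\to1/5$, and Corollary~\ref{cor} gives
$\limsup R(\betaw)/r\le1/5$.

\section{Discussion}

Under the conditions of Theorem~\ref{main}(b), and for fixed $p$, ignorance of
the envelope dimension costs at most a factor $1+O(\delta)$ and a
polylogarithmic amount of risk per material direction. The gains described by
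\citet{cook} are thus available uniformly over the parameter space.

The theorem concerns the total risk of \eqref{est} under normal errors. It makes
no claim about the likelihood-based estimator, individual coefficients or
confidence intervals. The constants have not been optimized, and the result does
not apply to a problem as small as the cattle data of \citet{eckcook}, where
$r=10$. For $p=1$ and $u\le r^{1/2}$, a factor $\log r$ separates the remainder
from the lower bound in Proposition~\ref{lower}. It is open whether the leading
constant one is attainable when $r/n$ is not small, and whether a similar
inequality holds for predictor envelopes and partial least squares.

\section{Supplementary material}

The Supplement that follows contains the proofs of Theorem~\ref{main} and
Proposition~\ref{lower}.

\newpage
\section*{Supplement}

\subsection*{S1. Notation and the main step}

The letter $C$ denotes an absolute constant that may change between occurrences,
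and $\delta_0$ is taken small enough. Inequalities between symmetric matrices
refer to the semidefinite order. The estimator is orthogonally equivariant, so
we may assume that $\Sigma=\diag(\lambda_1,\dots,\lambda_r)$ and that $\Sub$ is
spanned by the first $k$ coordinate vectors. Let $\theta=\beta(\X^T\X)^{1/2}$,
with rows $\theta_a^T$. Then
$\Delta(\Sub)=\sum_{a>k}\|\theta_a\|^2/\lambda_a$, and
$\Row=\mathrm{span}(\theta_1,\dots,\theta_k)$ has dimension $d$.

Until the proof of part (b) of Theorem~\ref{main} is complete, we assume its
conditions. Put
\[
t=1/m,\qquad\gamma=\delta^4,\qquad\phi=(t/\delta)^{1/2},\qquad h=\phi/\delta .
\]
Since $r\ge\max(p,\delta^{-2})$, we have $n/m\le1+\delta$, $rt\le\delta^9$ and
$\phi\le\delta^5$.

The singular values of an $a\times b$ standard normal matrix with $a\ge b$ lie
within $b^{1/2}+x$ of $a^{1/2}$ with probability at least $1-2e^{-x^2/2}$
\citep{davidson}. We call this the Gaussian matrix bound. With
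$W=\Sigma^{-1/2}S\Sigma^{-1/2}$, it shows that
\[
\Good=\{\|W-I\|_{\op}\le\gamma\}
\]
has probability at least $1-2e^{-2r}$.

For a $p\times p$ matrix $K\ge0$, let $\Phi(K)=\tr\{K(I+K)^{-1}\}$. Matrix
inversion is decreasing and convex, so $\Phi$ is increasing, concave and
subadditive. Also $\Phi(cK)\le c\Phi(K)$ for $c\ge1$, and
$\min(1,\tr K)/2\le\Phi(K)\le\min(\tr K,\rank K)$. For symmetric $b$, completing
the square gives
\begin{equation}\label{square}
\tr(b^2K)+\|I-b\|^2=\Phi(K)+\|(I+K)^{1/2}\{b-(I+K)^{-1}\}\|^2 .
\end{equation}

The main step is to find a good linear shrinkage rule that changes only a few
times along the spectrum.

\begin{prop}\label{filter}
There is a nonrandom symmetric matrix function $b$ on $(0,\infty)$, with
$Q_{\Row}\le b\le I$, that is constant on each member of a partition into at
most $1+C\delta^{-2}k\log r$ intervals and satisfies
\begin{equation}\label{filtereq}
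E\Big[1_{\Good}\sum_{i=1}^r\Big\{\frac{\|b(l_i)\theta^Tg_i\|^2}{l_i}
+\|I-b(l_i)\|^2\Big\}\Big]
\le(1+C\delta)\{\Delta(\Sub)+V(\Sub)\}+C(1+\delta^{-7}kd\log r).
\end{equation}
\end{prop}

If $d=0$ we can take $b=I$, because $S^{-1}\le\Sigma^{-1}/(1-\gamma)$ on
$\Good$. Sections S2--S5 treat $d\ge1$.

\subsection*{S2. Sweeping in four dimensions}

Let $\mu_j$ be the Cauchy distribution with center $\lambda_j\cos\phi$ and scale
$\lambda_j\sin\phi$, and let $\mu=\sum_{j=1}^r\mu_j$. For $\zeta=x+iv$ with
$v>0$, define
\[
f(\zeta)=\zeta\Big\{1-t\int\frac{\xi}{\xi-\zeta}\,\mu(d\xi)\Big\},\qquad
U(\zeta)=t\int\frac{\xi^2}{|\xi-\zeta|^2}\,\mu(d\xi).
\]
Direct calculation gives
\begin{equation}\label{fU}
\im f(\zeta)=v\{1-U(\zeta)\},\qquad
\frac{f(\zeta)-f(\zeta')}{\zeta-\zeta'}
=1-t\int\frac{\xi^2}{(\xi-\zeta)(\xi-\zeta')}\,\mu(d\xi).
\end{equation}
Let $f_0$ and $U_0$ be the same functions with each $\mu_j$ replaced by a unit
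mass at $\lambda_j$. They also satisfy \eqref{fU}. The function
$\xi\mapsto\xi/(\xi-\zeta)$ is bounded and analytic in the lower half-plane, so
its $\mu_j$ integral is its value at $\lambda_je^{-i\phi}$. Therefore
\begin{equation}\label{rotate}
f_0(e^{i\phi}\zeta)=e^{i\phi}f(\zeta).
\end{equation}
The construction in the first lemma follows that of \citet{biane} for the
semicircle law.

\begin{lem}\label{curve}
For each $x>0$ there is a unique $v(x)>0$ with $U\{x+iv(x)\}=1$. The function
$v$ is smooth and $x^2+v(x)^2$ is convex. The map $x\mapsto s=f\{x+iv(x)\}$ is
an increasing bijection of $(0,\infty)$. If $\zeta(s)$ denotes the point of the
curve that is mapped to $s$, then
\begin{equation}\label{lip}
|s-s'|\le2|\zeta(s)-\zeta(s')|,\qquad|\zeta(s)-s|\le(rt)^{1/2}|\zeta(s)| .
\end{equation}
\end{lem}

\begin{proof}
The measure $\mu$ has a positive density, so $U(x+iv)$ decreases from $\infty$
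to $0$ as $v$ increases, with negative derivative. This gives existence,
uniqueness and smoothness. In the variables $x$ and $w=x^2+v^2$, the integrand
$\xi^2/(\xi^2-2\xi x+w)$ is convex on $\{x>0,\,w>x^2\}$. Hence $\{U\le1\}$ is
convex in these variables, and it is the epigraph of $x^2+v(x)^2$.

By \eqref{fU}, $f$ is real on the curve. For two points of the curve, the term
subtracted from one in the second identity of \eqref{fU} has modulus less than
one. This is the Cauchy--Schwarz inequality, which is strict because
$\xi/(\xi-\zeta)$ and $\xi/(\xi-\overline{\zeta'})$ are not proportional. The
difference quotient thus has positive real part and modulus at most two. So $s$
increases with $x$, and the first bound in \eqref{lip} holds. The
Cauchy--Schwarz inequality also gives $|s/\zeta-1|\le(rt)^{1/2}$. This is the
second bound. It implies $v\le(rt)^{1/2}|\zeta|$ and $x/2\le s\le2x$, so $s$
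ranges over $(0,\infty)$.
\end{proof}

Define a measure on $(0,\infty)$ by
\[
N(ds)=\frac{\im\zeta(s)}{\pi t|\zeta(s)|^2}\,ds .
\]
We regard a function of $x+iv$ as a function on $\R^4=\R\times\R^3$, by taking
$v$ to be the length of the second component. The real line becomes the first
coordinate axis.

The potential of a measure $\nu$ on $\R^4$ is $\int\|\cdot-y\|^{-2}\nu(dy)$. We
use the Riesz decomposition theorem \citep[Chapter 4]{armitage}: a nonnegative
superharmonic function $H$ on $\R^4$ is the sum of a nonnegative constant and
the potential of its Riesz measure $-\nabla^2H/(4\pi^2)$.

\begin{lem}\label{sweep}
(a) For $\lambda>0$ and $0<\rho\le1/2$,
$N\{s:|\zeta(s)-\lambda|\le\rho\lambda\}\le4\rho^2/t$.

(b) Let $H\ge0$ be superharmonic on $\R^4$, depend only on $(x,v)$ and vanish at
infinity. Then
\[
\int H\{\zeta(s)\}\,N(ds)\le(1+C\delta)\int H\,d\mu .
\]
In particular, $N$ has total mass at most $2r$.
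\end{lem}

\begin{proof}
On $\R^4$, $U$ is the potential of $t\xi^2\mu(d\xi)$, so $\min(U,1)$ is
superharmonic. The curve generates a smooth hypersurface in $\{x>0\}$, near
which $U$ is harmonic and across which $U-1$ changes sign. The restriction $\nu$
of the Riesz measure of $\min(U,1)$ to this hypersurface has surface density
$\|\nabla U\|/(4\pi^2)$.

On the curve $\im f=0$, so \eqref{fU} gives $\|\nabla U\|=|f'|/v$. The surface
element is $4\pi v^2|d\zeta|$, and $|f'||d\zeta|=ds$. Thus $\nu$ assigns mass
\[
\frac{v\,ds}{\pi}=t|\zeta(s)|^2N(ds)
\]
to the part of the hypersurface indexed by $ds$. By the Riesz theorem, the
potential of $\nu$ is at most one everywhere. A ball of radius $\rho\lambda$
therefore has $\nu$ measure at most $\rho^2\lambda^2$, which proves (a).

For $y\in\R$, put $I_y=[e^y,e^{y+\delta}]$ and
$I_y^+=[e^{y-\delta^2},e^{y+\delta+\delta^2}]$. Let $\nu_y$ be the restriction
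of $\nu$ to $\{x\in I_y\}$, and let $U_y$ be the potential of $t\xi^2\mu(d\xi)$
restricted to $I_y^+$. If $x\in I_y$ and $\xi\notin I_y^+$, then
$|\xi|/|\xi-\zeta|\le C\delta^{-2}$. Hence
$U_y\ge1-Crt\delta^{-4}\ge1-\delta$ on the support of $\nu_y$.

The potential of $\nu_y$ is at most one, is harmonic off this compact support
and vanishes at infinity. By the minimum principle it is at most
$U_y/(1-\delta)$ everywhere. Integrate this inequality against the Riesz measure
of $H$. Since $H$ is the potential of that measure, Fubini's theorem gives
\[
\int H\,d\nu_y\le\frac{t}{1-\delta}\int_{I_y^+}H(\xi)\,\xi^2\mu(d\xi).
\]
For $x\in I_y$ and $\xi\in I_y^+$ we have $\xi^2\le(1+C\delta)|\zeta|^2$, so
\[
\int_{x\in I_y}H\{\zeta(s)\}\,N(ds)\le(1+C\delta)\int_{I_y^+}H\,d\mu .
\]
Now integrate over $y$. Each $x$ is counted with weight $\delta$ and each
$\xi>0$ with weight $\delta+2\delta^2$, which proves the inequality in (b). For
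the total mass, apply it to the superharmonic function
$H=(1+c|\zeta|^2)^{-1}$ and let $c\downarrow0$.
\end{proof}

\subsection*{S3. The signal profile along the curve}

For $a\le k$, define
\[
q_a(\zeta)=|\zeta-\lambda_a|^2,\qquad
c_a(\zeta)=\frac{t\lambda_a}{q_a(\zeta)+h^2\lambda_a^2},\qquad
K(\zeta)=\sum_{a\le k}c_a(\zeta)\theta_a\theta_a^T ,
\]
and put $V_h=\sum_{j=1}^r\Phi\{K(\lambda_j)\}$. When the argument of $q_a$,
$c_a$ or $K$ is omitted, it is $\zeta(s)$.

\begin{lem}\label{profile}
We have $V_h\le(1+\delta)V(\Sub)$ and
$\int\Phi(K)\,N(ds)\le(1+C\delta)V_h+Ckd$.
\end{lem}

\begin{proof}
The terms of $V_h$ with $j\le k$ are each at most $p$. For $j>k$, Woodbury's
identity shows that $\Phi\{(m/n)K(\lambda_j)\}$ is the $j$th term of \eqref{V}
with $h^2\Omega$ added inside the braces. This addition cannot increase the
term, because the columns of $\eta$ lie in the range of the matrix in braces.
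The first claim follows from $n/m\le1+\delta$.

In $\R^4$ the Laplacian of $(\|y\|^2+c^2)^{-1}$ is $-8c^2(\|y\|^2+c^2)^{-3}$, so
each $c_a$ is superharmonic. Then $\Phi\{K(\zeta)\}$, a concave increasing
function of $c_1,\dots,c_k$, is superharmonic too, and it vanishes at infinity.
By Lemma~\ref{sweep} and the bound $r\phi^2/\delta\le1$, it is enough to show
for each $j$ that
\begin{equation}\label{cauchy}
\int\Phi\{K(\xi)\}\,\mu_j(d\xi)\le(1+C\delta)\Phi\{K(\lambda_j)\}
+Ckd\phi^2/\delta .
\end{equation}

Call $a$ small if $\lambda_a<\lambda_j/4$. Let $K_2(\xi)$ be the sum of the
terms of $K(\xi)$ with small $a$, multiplied by the indicator of
$\xi\le\lambda_j/2$, and let $K_1=K-K_2$. Convolving two Cauchy densities gives
\[
\int c_a\,d\mu_j=\Big(1+\frac{\lambda_j\sin\phi}{h\lambda_a}\Big)
\frac{t\lambda_a}{(\lambda_j\cos\phi-\lambda_a)^2
+(\lambda_j\sin\phi+h\lambda_a)^2}
\le\Big(1+\frac{\delta\lambda_j}{\lambda_a}\Big)c_a(\lambda_j).
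\]
This is at most $(1+4\delta)c_a(\lambda_j)$ unless $a$ is small. For small $a$,
the ratio $c_a(\xi)/c_a(\lambda_j)$ is at most $9$ when $\xi>\lambda_j/2$, and
at most $1+C\delta$ when $\xi>(1-\delta)\lambda_j$. Moreover
$\mu_j\{\xi\le(1-\delta)\lambda_j\}\le C\phi/\delta\le C\delta$. Thus
$\int K_1\,d\mu_j\le(1+C\delta)K(\lambda_j)$, and Jensen's inequality gives
$\int\Phi(K_1)\,d\mu_j\le(1+C\delta)\Phi\{K(\lambda_j)\}$.

On $\{\xi\le\lambda_j/2\}$, the measure $\mu_j$ has mass at most $C\phi$ and
density at most $C\phi/\lambda_j$. So $\int\Phi(K_2)\,d\mu_j$ is at most
$C\phi d$, and by subadditivity it is also at most
\[
\frac{C\phi}{\lambda_j}\sum_{a\text{ small}}\int
\min\Big\{1,\frac{t\lambda_a\|\theta_a\|^2}{(\xi-\lambda_a)^2}\Big\}d\xi
\le C\phi\sum_{a\text{ small}}c_a(\lambda_j)^{1/2}\|\theta_a\|
\le C\phi\{k\tr K(\lambda_j)\}^{1/2}.
\]
Use the first bound if $\tr K(\lambda_j)>1$ and the second otherwise. In both
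cases the integral is at most $C\phi[kd\,\Phi\{K(\lambda_j)\}]^{1/2}$, which is
at most $\delta\Phi\{K(\lambda_j)\}+Ckd\phi^2/\delta$. Subadditivity now gives
\eqref{cauchy}.
\end{proof}

Let $\Bad$ be the set of $s$ such that $q_a^{1/2}\le\phi\delta^{-3}\lambda_a$
for some $a\le k$. Lemma~\ref{sweep}(a) gives
\begin{equation}\label{badmass}
N(\Bad)\le4k\delta^{-7}.
\end{equation}
For $s\notin\Bad$ and $a\le k$, the definition of $h$ and the bound
$s\le2|\zeta(s)|\le2(\lambda_a+q_a^{1/2})$ give
\begin{equation}\label{offbad}
t\lambda_a/q_a\le(1+\delta)c_a,\qquad\phi s\le C\delta^3q_a^{1/2}.
\end{equation}

\begin{lem}\label{steps}
There is a partition of $(0,\infty)$ into at most $C\delta^{-2}k\log r$
intervals, each inside or disjoint from $\Bad$, with the following property. On
each interval there are constants $\tilde c_a\ge c_a$ such that
$\tilde K=\sum_{a\le k}\tilde c_a\theta_a\theta_a^T$ satisfies
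$\Phi(\tilde K)\le(1+\delta)^2\Phi(K)+2/r$ throughout the interval.
\end{lem}

\begin{proof}
In this proof we parametrize the curve by $x$. By Lemma~\ref{curve}, each
$q_a(x)=x^2+v(x)^2-2\lambda_ax+\lambda_a^2$ is convex. So $(0,\infty)$ splits
into at most $2k$ intervals $D$, on each of which one $\lambda_a$ is nearest to
$x$ and the corresponding $q_a$ is monotone. We treat the case where $q_a$ is
nondecreasing. The other case is the same with the direction of $x$ reversed.

For $x<x'$ in $D$ and $j\le k$,
\[
q_j(x)-q_j(x')=q_a(x)-q_a(x')+2(\lambda_j-\lambda_a)(x'-x)
\le2(\lambda_j-\lambda_a)(x'-x).
\]
This is nonpositive if $\lambda_j\le\lambda_a$, which covers every $j$ when $D$
is unbounded. Suppose that $\lambda_j>\lambda_a$. Then
$\sup D-\lambda_a\le(\lambda_j-\lambda_a)/2\le q_j(x')^{1/2}$. Monotonicity of
$q_a$ gives $\lambda_a-\inf D\le q_a(x')^{1/2}\le q_j(x')^{1/2}$. Hence the
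length $|D|$ is at most $2q_j(x')^{1/2}$, and
\[
q_j(x)-q_j(x')\le8q_j(x')(x'-x)/|D| .
\]
Cut each bounded $D$ into $\lceil8/\delta\rceil$ equal pieces. Within a piece,
$c_j(x')\le(1+\delta)c_j(x)$ for all $j\le k$ whenever $x<x'$.

Start at the left end $x_0$ of a piece and set
$\tilde c_j=(1+\delta)c_j(x_0)$. If $\Phi\{K(x_0)\}\le1/r$, keep these values to
the end of the piece. Otherwise keep them until $\Phi(K)$ first falls to
$\Phi\{K(x_0)\}/(1+\delta)$, and restart there. Since $\Phi(K)\le r$, there are
at most $C\delta^{-1}\log r$ restarts per piece, and the stated inequalities
hold. Finally, convexity of the $q_a$ shows that $\Bad$ is a union of at most
$k$ intervals, which requires at most $2k$ further cuts.
\end{proof}

\subsection*{S4. Sample eigenvalues and eigenvectors}

The next lemma combines Gaussian integration by parts with a variance bound, in
the manner of \citet{haagerup}. Its errors are relative to imaginary parts,
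which is why no condition on $\Sigma$ is needed. For $z=se^{i\psi}$ with $s>0$
and $\phi\le\psi\le\phi/\delta$, define
\[
T=S(S-zI)^{-1},\quad T_j=E(T_{jj}),\quad
\omega=\frac{z}{1-t\sum_jT_j},\quad\chi=\arg\omega,\quad
D_j=\frac{\lambda_j}{\lambda_j-\omega}.
\]

\begin{lem}\label{resolvent}
We have $\psi<\chi<\pi/2$, $|z/\omega-1|\le C(rt)^{1/2}$,
$|f_0(\omega)-z|\le C\delta\im z$ and
\begin{equation}\label{entry}
|T_j-D_j|\le C\frac t\psi\Big(\frac\chi\psi\Big)^{1/2}|D_j|\im D_j
\le C\delta\im D_j .
\end{equation}
If $\omega_1$ and $\omega_2$ correspond to $z_1=se^{i\phi}$ and
$z_2=se^{i\phi/\delta}$, then
$|\omega_1-\omega_2|\le C\delta^{-1}\im\omega_1$.
\end{lem}

\begin{proof}
Let $\ell$ be drawn uniformly from the list consisting of $l_1,\dots,l_r$ and
$m-r$ zeros. Then $-1/\omega=E(\ell-z)^{-1}$, so $0<\chi<\pi$. Put
$\iota=t\sum_j\im T_j>0$. Then
\begin{equation}\label{iota}
\iota=-\im(z/\omega)=|z/\omega|\sin(\chi-\psi),
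\end{equation}
so $\chi>\psi$. Also $|D_j|\le1/\sin\chi$ if $\chi\le\pi/2$, and $|D_j|\le1$
otherwise. In both cases $|D_j|\le C/\chi$.

Write $H=(S-zI)^{-1}$. Gaussian integration by parts in the $j$th coordinate of
each of the $m$ residual vectors gives
\[
T_j=\lambda_jE\{(1-t\tr T)H_{jj}-t(HSH)_{jj}\}.
\]
Since $zH=T-I$, this rearranges to
\begin{equation}\label{loop}
T_j-D_j=\frac{t\omega}{z}D_j
\big[zE(HSH)_{jj}+E\{(\tr T-E\tr T)(T_{jj}-T_j)\}\big].
\end{equation}
The identity $\im\{l/(l-z)\}=ls\sin\psi/|l-z|^2$ shows that
$|zE(HSH)_{jj}|\le C\psi^{-1}\im T_j$.

For a density $e^{-\Psi}$ with positive definite Hessian $\Psi''$, the
inequality of \citet{brascamp} states that
$\var(g)\le E\{\nabla g^T(\Psi'')^{-1}\nabla g\}$. The negative log density of
$S$ has second derivative $(m-r-1)\tr\{(S^{-1}M)^2\}/2$ in the symmetric
direction $M$. Hence $\var\{g(S)\}\le CtE\|S^{1/2}(\nabla g)S^{1/2}\|^2$, where
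for complex $g$ the variance means $E|g-Eg|^2$.

For a complex diagonal matrix $M$, the gradient of $\tr(MT)$ is $-zHMH$.
Moreover $s\|S^{1/2}H\|_{\op}^2\le C\psi^{-2}$, and the $j$th column of
$S^{1/2}H$ has squared length $\im T_{jj}/(s\sin\psi)$. It follows that
\begin{equation}\label{vars}
\var\{\tr(MT)\}\le C\|M\|_{\op}^2\psi^{-3}\iota,\qquad
\var(T_{jj})\le Ct\psi^{-2}E(\im T_{jj})^2 .
\end{equation}
Now $E(\im T_{jj})^2\le(\im T_j)^2+\var(T_{jj})$ and $t\psi^{-2}\le\delta$, so
the second bound improves to $\var(T_{jj})\le Ct\psi^{-2}(\im T_j)^2$.

Sum \eqref{loop} over $j$ and apply the first bound in \eqref{vars} with $M=I$
and $M=\diag(D_j)$. With \eqref{iota}, this gives
\begin{equation}\label{traceerr}
\frac{|f_0(\omega)-z|}{|\omega|}=t\Big|\sum_j(T_j-D_j)\Big|
\le\frac{Ct\iota}{|z/\omega|\chi}\Big(\frac1\psi+\frac t{\psi^3}\Big)
\le\frac{Ct}\psi .
\end{equation}
If $\chi\le\pi/2$, then \eqref{fU} and \eqref{traceerr} give
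$t\sum_j|D_j|^2=U_0(\omega)\le1+Ct/(\psi\sin\chi)\le2$. If $\chi>\pi/2$, the
same sum is at most $rt$. By the Cauchy--Schwarz inequality and
\eqref{traceerr},
\[
|z/\omega-1|=t\Big|\sum_jT_j\Big|\le(2rt)^{1/2}+Ct/\psi\le C(rt)^{1/2}.
\]
Consequently $\chi<\pi/2$, $\iota\le C\chi$ and
$|f_0(\omega)-z|\le C\delta\im z$.

For a single $j$, \eqref{loop} and the two variance bounds now give
\[
|T_j-D_j|\le C\frac t\psi\Big(\frac\chi\psi\Big)^{1/2}|D_j|\im T_j
\le C\delta\im T_j .
\]
Thus $\im T_j\le2\im D_j$, and \eqref{entry} follows.

Finally, $|\ell-z_2|\ge|\ell-z_1|$ and
$|\omega_1|^2E|\ell-z_1|^{-2}=\im\omega_1/\im z_1$. Therefore
\[
|\omega_1-\omega_2|\le|\omega_1\omega_2|\,|z_1-z_2|\,E|\ell-z_1|^{-2}
\le C\delta^{-1}\im\omega_1 .\qedhere
\]
\end{proof}

We next smooth the spectrum on the logarithmic scale. Put
\[
P_\psi(\rho)=\frac{\sin\psi}{2\cosh\rho-2\cos\psi},\qquad
c_*=\frac{\sin\phi}{\sin(\phi/\delta)}\le2\delta .
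\]
Then $P_\psi\{\log(s/l)\}=\im\{l/(l-se^{i\psi})\}$ and
$\int P_\psi\,d\rho=\pi-\psi$. The function $P_\phi-c_*P_{\phi/\delta}$ lies
between $0$ and $P_\phi$. Its integral over $|\rho|\le\gamma$ is at least
$\pi-\phi-c_*\pi-C\phi/\gamma\ge\pi-C\delta$. Let $\varpi$ be its restriction to
$|\rho|\le\gamma$, normalized to be a probability density. The subtraction
removes the leading tail of $P_\phi$, which would otherwise spread a strong
signal across the spectrum.

With $g_{ia}$ the $a$th coordinate of $g_i$, define
\[
N_0(ds)=E\sum_i\varpi\{\log(s/l_i)\}\,\frac{ds}s,\qquad
N_a(ds)=E\sum_i\varpi\{\log(s/l_i)\}\frac{g_{ia}^2}{l_i}\,\frac{ds}s .
\]

\begin{lem}\label{density}
We have $N_0\le(1+C\delta)N$. For $1\le a\le k$ and $s\notin\Bad$,
\[
N_a(ds)\le c_a\big\{(1+C\delta)N(ds)
+C\delta^{-3}(s^{-1}+q_a^{-1/2})\,ds\big\}.
\]
\end{lem}

\begin{proof}
Fix $s$, write $\zeta=\zeta(s)=x+iv$, and put $\omega_0=e^{i\phi}\zeta$. By
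\eqref{rotate}, $f_0(\omega_0)=z_1$. Lemma~\ref{resolvent} shows that
$\im f_0(\omega_1)>0$, so $U_0(\omega_1)<1$. Then \eqref{fU} and the
Cauchy--Schwarz inequality give
\[
|f_0(\omega_1)-z_1|\ge|\omega_1-\omega_0|\{1-U_0(\omega_0)^{1/2}\}
\ge|\omega_1-\omega_0|\frac{\im z_1}{2\im\omega_0}.
\]
Hence $|\omega_1-\omega_0|\le C\delta\im\omega_0$. With \eqref{entry}, this
yields
\begin{equation}\label{imT}
\im T_j(z_1)\le(1+C\delta)\frac{\lambda_j\im\omega_0}{|\lambda_j-\omega_0|^2},
\qquad t\sum_j\im T_j(z_1)\le(1+C\delta)\frac{sv}{|\zeta|^2}.
\end{equation}
The second bound follows from the first because
$t\sum_j\lambda_j/(\lambda_j-\omega_0)=1-s/\zeta$. Since
$\varpi\le(1+C\delta)P_\phi/\pi$, it proves the claim about $N_0$.

Now let $s\notin\Bad$. By \eqref{offbad}, both $|\lambda_a-\omega_0|^2$ and
$|\lambda_a-\omega_1|^2$ are within a factor $1+C\delta$ of $q_a$. Put
$e_a=(t\lambda_as/q_a)(1+sq_a^{-1/2})$. We claim that
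\begin{equation}\label{twoheights}
\im T_a(z_1)-c_*\im T_a(z_2)\le(1+C\delta)\lambda_av/q_a+C\delta^{-3}e_a .
\end{equation}
If $v\ge\phi s/\delta$, then
$\im\omega_0\le v+\phi|\zeta|\le(1+C\delta)v$, and \eqref{twoheights} follows
from \eqref{imT}.

Suppose that $v<\phi s/\delta$. Then $\im\omega_1\le C\phi s/\delta$. By
Lemma~\ref{resolvent} and \eqref{offbad},
\[
|\omega_1-\omega_2|\le C\phi s\delta^{-2}\le C\delta q_a^{1/2}.
\]
So at both $z_1$ and $z_2$ we have $\chi/\psi\le C/\delta$,
$|D_a|\le C(1+sq_a^{-1/2})$ and $\im D_a\le C\lambda_a\chi s/q_a$. The first
inequality in \eqref{entry} then gives $|T_a-D_a|\le C\delta^{-3/2}e_a$ at both
points. Since $\phi/\delta<\arg\omega_2<\pi/2$,
\[
c_*\im D_a(z_2)\ge\frac{\lambda_a|\omega_2|\sin\phi}{|\lambda_a-\omega_2|^2}
\ge\frac{\lambda_a|\omega_1|\sin\phi}{|\lambda_a-\omega_1|^2}
-C\delta^{-3}e_a .
\]
The last step holds because replacing $\omega_2$ by $\omega_1$ causes a relative
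change of at most $C\phi\delta^{-2}(1+sq_a^{-1/2})$, and $\phi^2=t/\delta$.
Finally, \eqref{iota} and \eqref{imT} give
\[
\im\omega_1-|\omega_1|\sin\phi\le|\omega_1|\sin(\arg\omega_1-\phi)
\le(1+C\delta)v .
\]
As $\im D_a(z_1)=\lambda_a\im\omega_1/|\lambda_a-\omega_1|^2$, these bounds
prove \eqref{twoheights}.

On the support of $\varpi\{\log(s/l_i)\}$ we have $1/l_i\le e^\gamma/s$. So the
density of $N_a$ is at most $(1+C\delta)/(\pi s^2)$ times the left side of
\eqref{twoheights}. The result follows from \eqref{lip} and \eqref{offbad}.
\end{proof}

\subsection*{S5. Proof of Proposition~\ref{filter}}

With $\tilde K$ from Lemma~\ref{steps}, let $b_0(s)=(I+\tilde K)^{-1}$ for
$s\notin\Bad$ and $b_0(s)=Q_{\Row}$ for $s\in\Bad$. For every $\rho$, the
function $b(l)=b_0(le^\rho)$ has the required form. It suffices to prove
\eqref{filtereq} on average over $\rho$ with density $\varpi$.

Changing the sign of one coordinate of the residual vectors preserves their
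distribution, the event $\Good$ and the eigenvalues of $S$. Hence the cross
terms in $\|b(l_i)\sum_ag_{ia}\theta_a\|^2$ contribute zero to the expectation.
The diagonal terms with $a>k$ contribute at most
\[
\sum_{a>k}\|\theta_a\|^2E\{1_{\Good}(S^{-1})_{aa}\}
\le\Delta(\Sub)/(1-\gamma).
\]

On $\Good$, each $l_i$ lies between $1-\gamma$ and $1+\gamma$ times an
eigenvalue of $\Sigma$. So $s=l_ie^\rho$ lies in the set $\mathcal U$ on which
$|\log(s/\lambda_j)|\le3\gamma$ for some $j\le r$. Since $b_0\theta_a=0$ on
$\Bad$ for $a\le k$, the average of the remaining terms is at most
\[
\int\|I-b_0\|^2N_0(ds)
+\sum_{a\le k}\int_{\mathcal U\setminus\Bad}\|b_0\theta_a\|^2N_a(ds).
\]
Off $\Bad$, \eqref{square} gives $\tr(b_0^2K)+\|I-b_0\|^2\le\Phi(\tilde K)$. On
$\Bad$, $\|I-b_0\|^2=d$. By Lemma~\ref{density}, the last display is at most
\begin{equation}\label{assemble}
(1+C\delta)\Big\{\int\Phi(\tilde K)\,N(ds)+d\,N(\Bad)\Big\}
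+C\delta^{-3}\sum_{a\le k}\int_{\mathcal U\setminus\Bad}
\|b_0\theta_a\|^2c_a(s^{-1}+q_a^{-1/2})\,ds .
\end{equation}
By Lemmas~\ref{sweep}--\ref{steps} and \eqref{badmass}, the first term is at
most $(1+C\delta)V(\Sub)+C(1+\delta^{-7}kd)$.

Consider the part of the second term that contains $q_a^{-1/2}$. By \eqref{lip},
the set $\{s:q_a^{1/2}\le y\}$ has Lebesgue measure at most $4y$. So for an
interval $D$ of the partition that is disjoint from $\Bad$,
\[
\int_Dc_aq_a^{-1/2}\,ds\le t\lambda_a\int_Dq_a^{-3/2}\,ds
\le\frac{Ct\lambda_a}{\inf_Dq_a}\le C\tilde c_a .
\]
Multiplying by $\|b_0\theta_a\|^2$ and summing over $a$ gives at most
$C\tr(b_0^2\tilde K)\le Cd$ for each interval. This part of \eqref{assemble} is
therefore at most $C\delta^{-5}kd\log r$.

It remains to treat $s^{-1}$. If $|\log(s/\lambda_a)|\le1$, then
$s^{-1}\le Cq_a^{-1/2}$ and the preceding bound applies. Let $K_*$ be the sum of
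the terms of $K$ with $|\log(s/\lambda_a)|>1$. Since
$b_0^2\le b_0\le(I+K_*)^{-1}$, we have $\tr(b_0^2K_*)\le\Phi(K_*)$. Suppose that
$|\log(s/\lambda_j)|\le3\gamma$. For the terms of $K_*$, both $q_a^{1/2}$ and
$|\lambda_j-\lambda_a|$ are within constant factors of $\max(s,\lambda_a)$, so
$K_*\le CK(\lambda_j)$. The remaining part of \eqref{assemble} is thus at most
\[
C\delta^{-3}\gamma\sum_{j=1}^r\Phi\{K(\lambda_j)\}\le C\delta V(\Sub).
\]
Adding the bounds proves \eqref{filtereq}.\qed

\subsection*{S6. Proof of Theorem~\ref{main}}

Write $A=\Theta+Z$, where $\Theta=\Lambda^{-1/2}G^T\theta$. Given $(S,S_0)$, the
columns of $Z$ are independent $N(0,\Xi)$ vectors, with
$\Xi=\Lambda^{-1/2}G^T\Sigma G\Lambda^{-1/2}$. The matrix $\Xi^{-1}$ has the
same eigenvalues as $W$, and the loss of $\betaw$ is
\begin{equation}\label{loss}
\|\Xi^{-1/2}\{Z-\kappa F(A)\}\|^2 .
\end{equation}

\begin{lem}\label{block}
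Let $P$ project onto the column space of $\Theta_J$. Suppose that
\begin{equation}\label{blockevent}
\|Z_J^TZ_J-|J|I\|_{\op}\le\delta|J|/8,\qquad
\|PZ_J\|_{\op}\le\delta|J|^{1/2}/8 .
\end{equation}
Then, for every symmetric $p\times p$ matrix $b$,
\[
\|Z_J-F(A)_J\|^2\le(1+C\delta)\big(\|\Theta_Jb\|^2+|J|\,\|I-b\|^2\big).
\]
\end{lem}

\begin{proof}
Put $K_J=\Theta_J^T\Theta_J/|J|$ and $M=I+K_J$. Let $\widehat M$ be
$A_J^TA_J/\tau_J$ with its eigenvalues below one raised to one, so that
$F(A)_J=A_J\widehat M^{-1}$. By \eqref{blockevent},
\begin{equation}\label{sandwich}
(1-\delta/4)M\le A_J^TA_J/|J|\le(1+\delta/4)M .
\end{equation}
Since $M\ge I$, it follows that $(1-C\delta)M\le\widehat M\le(1+C\delta)M$.
Hence $H=M^{1/2}(\widehat M^{-1}-M^{-1})$ satisfies $\|H\|_{\op}\le C\delta$.

We have $Z_J-F(A)_J=Z_J(I-\widehat M^{-1})-\Theta_J\widehat M^{-1}$. Expanding
the square and using \eqref{blockevent} and \eqref{square} gives
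\[
\|Z_J-F(A)_J\|^2\le(1+\delta/4)|J|\{\Phi(K_J)+\|H\|^2\}.
\]
By \eqref{square} again, it is enough to show that
$\|H\|^2\le C\delta\Phi(K_J)$.

Let $j$ be the number of eigenvalues of $K_J$ above $\delta/2$, so that
$j\delta\le3\Phi(K_J)$. By \eqref{sandwich}, $\widehat M-I$ has rank at most
$j$. Let $K_0$ be the part of the spectral decomposition of $K_J$ with
eigenvalues at most $\delta/2$. Then $\|K_0\|^2\le\delta\Phi(K_J)$. Write
\[
H=M^{-1/2}(M-\widehat M)\widehat M^{-1}=H_0+H_1,\qquad
H_0=M^{-1/2}K_0\widehat M^{-1}.
\]
Here $\|H_0\|\le\|K_0\|$ and $\|H_0\|_{\op}\le\delta/2$. So $H_1$ has spectral
norm at most $C\delta$, and its rank is at most $2j$. Therefore
$\|H\|^2\le2\|K_0\|^2+C\delta^2j\le C\delta\Phi(K_J)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $W_0=\Sigma^{-1/2}S_0\Sigma^{-1/2}$. Let $\Good'$ be the event that $\Good$
occurs, $\lambda_{\min}(W_0)\ge0.9$, and \eqref{blockevent} holds in every
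block. On $\Good$ we have $\|\Xi-I\|_{\op}\le2\gamma$, and given $S$ each
projection $P$ is fixed and has rank at most $p$. Apply the Gaussian matrix
bound to $W_0$, and conditionally to $Z_J$ and $PZ_J$ with
$x=5(\log r)^{1/2}$. For large $C_0$, it shows that $\Good'$ fails with
probability at most $Cr^{-4}$.

Since $\|F(A)\|^2\le\sum_Jp\tau_J\le2pr$, the loss \eqref{loss} is at most
$2\|\Xi^{-1/2}Z\|^2+4pr\|W\|_{\op}$. This has second moment at most
$C(pr)^2\le Cr^4$. By the Cauchy--Schwarz inequality, the complement of $\Good'$
contributes at most $C$ to the risk.

On $\Good'$ we have $\kappa=1$, and the loss is at most
$(1+\gamma)\sum_J\|Z_J-F(A)_J\|^2$. Take the function $b$ of
Proposition~\ref{filter}. If $b(l_i)$ is the same for all $i\in J$, use that
value in Lemma~\ref{block}. Otherwise use $Q_{\Row}$. Because
$Q_{\Row}\le b\le I$, we have $\|Q_{\Row}y\|\le\|b(l_i)y\|$ for all $y$, while
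$\|I-Q_{\Row}\|^2=d$. The blocks consist of consecutive eigenvalues, so at most
$C\delta^{-2}k\log r$ of them are of the second kind. The $i$th row of $\Theta$
is $g_i^T\theta/l_i^{1/2}$. Hence the loss on $\Good'$ is at most
\[
(1+C\delta)\sum_{i=1}^r\Big\{\frac{\|b(l_i)\theta^Tg_i\|^2}{l_i}
+\|I-b(l_i)\|^2\Big\}+C\delta^{-2}Lkd\log r .
\]
Taking expectations and applying \eqref{filtereq} proves \eqref{oracle}.
\end{proof}

\begin{proof}[Proof of part (a)]
This part does not use the conditions of part (b). Its assumptions ensure that
$m\ge r$. The map $F$ is bounded and locally Lipschitz. Consider a map of
$|J|\times p$ matrices that applies a function $g$ to the singular values. By
\citet{candes}, its divergence is almost everywhere
\[
\sum_i\Big\{g'(\sigma_i)+(|J|-p)\frac{g(\sigma_i)}{\sigma_i}\Big\}
+2\sum_{i<j}\frac{\sigma_ig(\sigma_i)-\sigma_jg(\sigma_j)}
{\sigma_i^2-\sigma_j^2}.
\]
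For $g(\sigma)=\min(\sigma,\tau_J/\sigma)$ this expression is bounded and its
second sum is nonnegative. Also $g'(\sigma)\ge-g(\sigma)/\sigma$ and
$g(\sigma)/\sigma\ge g(\sigma)^2/\tau_J$. Since $(|J|-p-1)/\tau_J\ge0.9$, we
obtain $\dv F\ge0.9\|F\|^2$.

Put $w=\|W\|_{\op}$. Given $(S,S_0)$, the identity of \citet{stein} gives
$E\tr\{Z^T\Xi^{-1}F(A)\}=E\dv F(A)$. Since $\kappa$ and $A$ are independent
given $S$, the expectation of \eqref{loss} given $S$ is at most
\begin{equation}\label{dom}
pr+\{wE(\kappa^2\mid S)-1.8E(\kappa\mid S)\}\,E\{\|F(A)\|^2\mid S\}.
\end{equation}
The number $\lambda_{\min}(S^{-1}S_0)$ lies between $\lambda_{\min}(W_0)/w$ and
$\lambda_{\max}(W_0)/w$. With $\kappa_0=\min(1,1.2/w)$, it follows that
\[
\kappa_0\min\{1,\lambda_{\min}(W_0)\}\le\kappa
\le\kappa_0\max\{1,\lambda_{\max}(W_0)\}.
\]
The matrix $W_0$ is independent of $S$. For large $C_0$, the Gaussian matrix
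bound gives $E(\kappa\mid S)\ge0.9\kappa_0$ and
$E(\kappa^2\mid S)\le1.2\kappa_0^2$. As $w\kappa_0\le1.2$, the first expression
in braces in \eqref{dom} is at most $(1.44-1.62)\kappa_0<0$. Finally,
$F(A)\ne0$ almost surely, so $R(\betaw)<pr$.
\end{proof}

\subsection*{S7. Proof of Proposition~\ref{lower}}

(a) Take $\lambda_j=2^j$ and $g=\lfloor r/k\rfloor\ge16$, and form $k$ disjoint
groups of $g$ coordinates. Independently in each group, choose one coordinate
$a$ uniformly and set $\theta_a=(\lambda_a\log g/2)^{1/2}$. Set all other
coordinates to zero. Every such parameter has $u=k$. Since
$\lambda_a^2/(\lambda_a-\lambda_j)^2\le4$ for $j\ne a$ and
$\Phi(K)\le\tr K$, it also has
\[
V(\Env)\le k+2rk(\log g)/n\le3k .
\]
With $\Sigma$ known, the problem reduces to estimating $\Sigma^{-1/2}\theta$ in
standard normal noise. Within a group, the $g$ alternatives have pairwise
Kullback--Leibler divergence $(\log g)/2$ and pairwise squared distance
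$\log g$. By Fano's inequality, the alternative nearest to any estimate is wrong
with probability at least $1/2-\log2/\log g\ge1/4$. On that event the loss in
the group is at least $(\log g)/4$. The average risk is therefore at least
$(k/16)\log g$.

(b) Take $\lambda_j=j$. For a fixed unit vector $e\in\R^p$, set
$\theta_a=(\lambda_ap\log n/4)^{1/2}e$ for $a=1,2$, and let the other rows be
zero. Then $u=2$ and $V(\Env)=2p+O(n^{-1}\log n)$.

Let $\mathrm{dev}_j\ge0$ be twice the log likelihood ratio of the full model
against dimension $j$, and let $\widehat\Sigma$ be the maximum likelihood
estimator of $\Sigma$ in the full model. The model of dimension one contains
every parameter with $\beta=0$. Hence
\[
\mathrm{dev}_1\le n\tr(\hat\beta^T\widehat\Sigma^{-1}\hat\beta)
=\{p/2+o_p(1)\}\log n .
\]
For $j\ge2$ we have $b_1-b_j\le\mathrm{dev}_1-p\log n$, so the weight on
dimension one tends to one in probability. Each $\hat\beta_j$ is an orthogonal
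projection of $\hat\beta$, and $n\|\hat\beta\|^2=O_p(\log n)$. Thus
$n\|\betabic-\hat\beta_1\|^2=o_p(\log n)$.

The covariance estimator $\widehat\Sigma_1$ at dimension one satisfies
\[
\tr(\widehat\Sigma_1^{-1}\widehat\Sigma)
-\log\det(\widehat\Sigma_1^{-1}\widehat\Sigma)-r\le\mathrm{dev}_1/n=o_p(1),
\]
so it is consistent. The fitted envelope is spanned by an eigenvector of
$\widehat\Sigma_1$, and is therefore within $o_p(1)$ of a coordinate axis. At
least one of the first two rows of $n^{1/2}\hat\beta_1$ then has squared length
$o_p(\log n)$. The loss of $\betabic$ is consequently at least
$\{p/4+o_p(1)\}\log n$, and Fatou's lemma completes the proof.\qed

\end{document}
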